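# Tree Pólya Splitting distributions with given margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we determine how much freedom is left in the dependence structure of a Tree Pólya Splitting distribution once its $J$ univariate margins are fixed. The partition tree, the splits and the law of the total may all vary. Suppose that the margins have unbounded support and finite moments of all orders. If their means lie outside an explicit finite union of hypersurfaces, we prove that at most one Tree Pólya Splitting distribution has these margins. For arbitrary means, the attainable correlation matrices form a set of dimension at most $\lfloor\log_2J\rfloor$, compared with $J(J-1)/2$ for the Poisson-lognormal model. For every $J$, we construct negative binomial margins that attain this bound. If the total is required to be negative binomial, only finitely many distributions remain. The two upper bounds need only $2\lfloor\log_2J\rfloor+2$ positive and finite marginal factorial moments. When $J$ is a power of two, this number is optimal up to a factor $2+o(1)$.

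## Introduction

Joint models for counts are used in ecology and in microbiome studies to answer two questions: how each species is distributed, and how the species vary together. The multivariate Poisson-lognormal distribution [1] keeps these questions apart. Its margins do not involve the off-diagonal entries of the latent covariance matrix, so $J(J-1)/2$ dependence parameters remain free after the $J$ margins have been chosen.

Splitting models draw a total and then share it among the categories [7, 11]. When the total is fixed and the sharing is repeated along a tree, one obtains the generalized Dirichlet-multinomial and Dirichlet-tree multinomial distributions [3, 4]. Valiquette, Peyhardi, Marchand, Toulemonde and Mortier [13] unified these constructions in the class of Tree Pólya Splitting distributions. Their aim was a simpler model with the flexibility of the Poisson-lognormal. They computed its margins and covariances, and showed that positive, negative and null correlations can coexist. Moudjieu et al. [9] have since added zero-inflation and covariates. In all of these formulas the same parameters govern both the margins and the correlations, and it is not apparent how far one can be changed without the other.

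Some constraints are known for a single split with given parameters. In that setting one margin determines the law of the total, as in Schur-constant models [2], Liouville distributions [8] and beta random scaling [6]. Peyhardi [10] characterized the totals for which a single split has independent coordinates. For nested Dirichlet distributions, Turner, McGee and Luedeker [12] note that two components with equal means and different variances cannot be siblings, which rules out some trees. To our knowledge, the set of all Tree Pólya Splitting distributions with given margins has not been studied. Counting parameters does not describe it, because the total is nonparametric and different trees can produce exactly the same margins.

In this article, we show that this set is very small under mild moment conditions. For generic means, the first $2J$ moments of the margins determine the tree, up to redundant nodes, and all the splits. No genericity is required of the dispersion parameters or of the total. For arbitrary means, at most $\lfloor\log_2J\rfloor$ dependence parameters remain, and this bound is exact.

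Section 1 recalls the model and treats the elementary case of a known tree. Section 2 contains the uniqueness theorem and its statistical consequences. Section 3 gives the bounds for arbitrary means and the constructions showing that they are sharp. A running example accompanies the results, and the proofs are collected in the Appendix.

## 1. Tree Pólya Splitting distributions

### 1.1. Definitions and notations

Let $J\ge2$ and $\Omega=\{1,\dots,J\}$. A *partition tree* $\mathfrak T$ has root $\Omega$ and leaves $\{1\},\dots,\{J\}$. The children $\mathfrak C_A$ of each internal node $A$ form a partition of $A$ into at least two parts. For $\mathbf Y\in\mathbb N^J$ and $A\subseteq\Omega$, we write $N_A=\sum_{j\in A}Y_j$. We put $(x)_{(n,c)}=\prod_{i=0}^{n-1}(x+ic)$ and $(x)_{(n)}=(x)_{(n,-1)}$. The negative binomial distribution $\mathcal{NB}(\alpha,p)$ has shape $\alpha$ and mean $\alpha p/(1-p)$.

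**Definition 1** ([13]). A vector $\mathbf Y$ follows a *Tree Pólya Splitting* (TPS) distribution if it is generated as follows. The total $N_\Omega$ has an arbitrary law on $\mathbb N$. Going down the tree, each count $N_A=n$ is divided among the children of $A$, conditionally independently of the earlier splits, with probabilities
$$\frac{n!}{(|\boldsymbol\theta_A|)_{(n,c_A)}}\prod_{C\in\mathfrak C_A}\frac{(\theta_C)_{(n_C,c_A)}}{n_C!},\qquad \sum_{C\in\mathfrak C_A}n_C=n.$$
Here $\theta_C>0$ and $|\boldsymbol\theta_A|=\sum_{C\in\mathfrak C_A}\theta_C$. The split is Dirichlet-multinomial ($\mathcal{DM}$) if $c_A=1$, multinomial if $c_A=0$, and hypergeometric if $c_A=-1$. In the last case the $\theta_C$ are integers and $N_A\le|\boldsymbol\theta_A|$ almost surely.

Suppose that the means $m_j=\mathrm E[Y_j]$ are positive and finite, and let $m_A=\sum_{j\in A}m_j$. Then $\theta_C/|\boldsymbol\theta_A|=m_C/m_A$. Each split therefore has one parameter besides the means, which we take to be
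$$t_A=\frac{c_A\,m_A}{|\boldsymbol\theta_A|}.$$
The split probabilities become
$$\frac{n!}{(m_A)_{(n,t_A)}}\prod_{C\in\mathfrak C_A}\frac{(m_C)_{(n_C,t_A)}}{n_C!}.\tag{1}$$

If an internal node has the same value of $t$ as its parent, its factors cancel in the product of the expressions (1). The node can then be deleted, and its children attached to its parent, without changing the distribution. We call $(\mathfrak T,\mathbf t)$ *reduced* if no such node exists. Every TPS distribution with positive finite means has a reduced representation. By reversing the deletion, it also has a representation on a binary tree.

We will also need the limiting case $t_A=\infty$, in which the whole count $N_A$ goes to one child $C$, chosen with probability $m_C/m_A$. When such splits are allowed, we speak of an *extended* TPS distribution. The deletion rule remains valid for them.

### 1.2. Factorial moments

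**Definition 2.** The margins of $\mathbf Y$ have *order* $M$ if $0<\mathrm E[(Y_j)_{(M)}]<\infty$ for every $j$.

Equivalently, each $Y_j$ has a finite $M$-th moment and $\mathbb P(Y_j\ge M)>0$. Poisson, negative binomial and Poisson-lognormal margins have every order. The margins of a Dirichlet-tree multinomial distribution with total $n$ have every order up to $n$.

For margins of order $M$, define
$$R_A(r)=\frac{\mathrm E[(N_A)_{(r+1)}]}{\mathrm E[(N_A)_{(r)}]},\qquad 0\le r\le M-1,$$
so that $R_A(0)=m_A$. The factorial moments of a Pólya split [13, Proposition 1] give, for $C\in\mathfrak C_A$,
$$\frac{R_C(r)}{R_A(r)}=\frac{m_C+rt_A}{m_A+rt_A},\qquad 0\le r\le M-1.\tag{2}$$
The numerator and denominator on the right are positive. In the hypergeometric case, this is because order $M$ forces $\theta_C\ge M$. If $t_A=\infty$, the ratio equals $1$ for $r\ge1$.

If $M\ge2$ and $S$ is the smallest node containing $i\ne j$, the covariance formula of [13] reads
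$$\mathrm{Cov}(Y_i,Y_j)=m_im_j\left(\frac{R_S(1)}{m_S+t_S}-1\right).\tag{3}$$

### 1.3. Covariance and dispersion on a known tree

Let $d_A=\mathrm{Var}(N_A)/m_A$ be the dispersion index of a node. For Pólya splits, the next observation is a rearrangement of the moment formulas of [13]. We state it more generally, so that it also covers the zero-inflated splits of [9].

**Proposition 1.** *Let $\mathbf Y$ have positive means and finite variances. Suppose that it is generated along a binary tree by arbitrary splits satisfying $\mathrm E[N_C\mid N_A]=(m_C/m_A)N_A$. If $A$ has children $C$ and $C'$, then the points $(m_X,d_X)$, for $X\in\{A,C,C'\}$, lie on a line. Its slope $\kappa_A$ satisfies*
$$\mathrm{Cov}(Y_i,Y_j)=\kappa_A\,m_im_j\qquad(i\in C,\ j\in C').$$
*Hence, if no two siblings have equal means, the covariance matrix is determined by the tree and the marginal means and variances.*

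**Running example.** Let $J=4$ and let the total be Poisson with mean $15$. In Model I, the root is split into $\{1,2\}$ and $\{3,4\}$ by $\mathcal{DM}(1,4)$, and each pair is split by $\mathcal{DM}(1,2)$. The means are $(1,2,4,8)$ and the dispersion indices are $(5/2,\,11/4,\,13/4,\,19/8)$. Proposition 1 gives $\kappa_{\{1,2\}}=1/4$, so $\mathrm{Cov}(Y_1,Y_2)=1/2$.

In Model II, the root is split into $\{1,3\}$ and $\{2,4\}$ by $\mathcal{DM}(1,2)$, and each pair is split by $\mathcal{DM}(1,4)$. In both models, $Y_j$ given the total is binomial with a success probability equal to a product of two independent beta variables. Only the order of these two factors differs, so the models have identical margins. However, (3) gives $\mathrm{Cov}(Y_1,Y_2)=-1/2$ in Model II.

Thus a change of tree can reverse a correlation without affecting any margin, even when all the subset sums $m_A$ are distinct.

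## 2. Margins with generic means

### 2.1. Uniqueness

The means in the running example satisfy $m_1m_4=m_2m_3$. We show that some multiplicative relation of this kind is necessary for non-uniqueness.

**Definition 3.** A vector $\mathbf m\in(0,\infty)^J$ is *generic* if
$$\prod_{\emptyset\ne A\subseteq\Omega}m_A^{\,z_A}\ne1$$
for every nonzero family of integers $z_A\in\{-2,\dots,2\}$ with $\sum_Az_A=0$.

The linear forms $m_A$ are pairwise non-proportional. By unique factorization, each of the finitely many excluded relations is a nontrivial polynomial equation. The generic vectors therefore form an open dense set whose complement has Lebesgue measure zero.

**Theorem 2.** *Let $\mathbf Y$ and $\mathbf Y'$ follow TPS distributions, possibly extended, with reduced representations $(\mathfrak T,\mathbf t)$ and $(\mathfrak T',\mathbf t')$. Suppose that their margins have order $2J$, that*
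$$\mathrm E[(Y_j)_{(r)}]=\mathrm E[(Y_j')_{(r)}]\qquad(1\le j\le J,\ 1\le r\le2J),$$
*and that the common mean vector is generic. Then $\mathfrak T=\mathfrak T'$, $\mathbf t=\mathbf t'$, and the two covariance matrices are equal.*

*If, in addition, $\mathbf Y$ and $\mathbf Y'$ have the same margins and $\mathbf Y$ has no hypergeometric split, then they have the same distribution.*

A hypergeometric split forces some margin to be bounded, so the last restriction is automatic for unbounded margins.

The condition of the theorem involves only the means. This matters because familiar margins correspond to special values of $\mathbf t$, at which the factors (2) along a path cancel one another. The proof has to account for every possible pattern of cancellation. It glues the two trees along their leaves and records the cancellations in an auxiliary graph. The glued trees force this graph to have more edges than genericity allows.

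### 2.2. Consequences

First, the usual choices of margins leave no choice of dependence.

**Corollary 3.** *Let $\mathbf Y$ follow a TPS distribution with generic means.*

- *If all the $Y_j$ are Poisson, or if $Y_j\sim\mathcal{NB}(\alpha_j,p)$ with a common $p$, then the $Y_j$ are independent.*
- *If $Y_j\sim\mathcal{NB}(\alpha,p_j)$ with a common $\alpha$, then $\mathbf Y$ is negative multinomial, and $\mathrm{Cov}(Y_i,Y_j)=m_im_j/\alpha$ for $i\neq j$.*

Second, uniqueness is stable under small changes in the margins.

**Corollary 4.** *Let $\mathbf Y$ follow a TPS distribution with no hypergeometric split, generic means and margins of order $2J$. Let $\mathbf Y^{(n)}$ follow arbitrary TPS distributions on $\mathbb N^J$. If $Y^{(n)}_j\to Y_j$ in distribution for every $j$, then $\mathbf Y^{(n)}\to\mathbf Y$ in total variation.*

In particular, any other distribution with the margins of $\mathbf Y$ is at a positive distance from the whole TPS class. An example is the law of independent negative binomial variables with a common shape and generic means.

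Corollary 4 also has a consequence for inference. Given $n$ independent copies of such a $\mathbf Y$, choose a TPS distribution that minimizes, to within $1/n$, the sum of the total variation distances between its margins and the empirical margins. By the triangle inequality, its margins converge almost surely to those of $\mathbf Y$. It therefore converges to the joint law of $\mathbf Y$. This estimator is unchanged if the counts of each species are shuffled separately across the sites.

Finally, Theorem 2 applies to compositional data. A multinomial sample of size $2J$ drawn from a nested Dirichlet vector $\mathbf X$ is TPS, with marginal factorial moments $(2J)_{(r)}\mathrm E[X_j^r]$. Hence a nested Dirichlet distribution with generic means is determined, among nested Dirichlet distributions on all trees, by the first $2J$ moments of its margins.

## 3. Margins with arbitrary means

Throughout this section, $k=\lfloor\log_2J\rfloor$.

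### 3.1. Upper bounds

We say that a set has *dimension at most $k$* if it is contained in a semialgebraic set of dimension at most $k$. Such a set lies in a finite union of smooth manifolds of dimension at most $k$.

**Theorem 5.** *Fix any $J$ margins of order $2k+2$.*

*(a) The correlation matrices of all the TPS distributions with these margins form a set of dimension at most $k$.*

*(b) At most $9^J(2J-3)!!$ TPS distributions with these margins have a prescribed law of the total. The same bound holds if the total is only required to be negative binomial, Poisson, binomial or constant.*

The Trichoptera data analysed in [13] have $J=17$. With its margins held fixed, the Poisson-lognormal model has $136$ free correlation parameters. The TPS class has at most $4$. With a negative binomial total, as used in that analysis, it has no continuous parameter left.

**Running example.** Models I and II are two of finitely many TPS distributions with their margins and a Poisson total. In particular, they cannot be joined by a continuous path of such distributions.

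### 3.2. Sharpness

The dimension in Theorem 5(a) is exact for every $J$.

**Proposition 6.** *For every $J\ge2$ and $\alpha>0$, there are negative binomial margins of shape $\alpha$ for which the correlation matrices of TPS distributions contain a smooth manifold of dimension $k$. If $J=2^k$, all the margins can be taken equal to any given $\mathcal{NB}(\alpha,p)$.*

The construction uses a complete binary tree with one parameter per level. The total is adjusted to compensate exactly for these parameters, by means of the classical beta-gamma algebra (see, e.g., [5]).

The count and the moment condition in Theorem 5 are also close to optimal.

**Proposition 7.** *Let $J=2^k$.*

*(a) For every negative binomial total, at least $J!/2^{J-1}$ distinct TPS distributions with this total share the same margins.*

*(b) Let $2\le n\le k$. There are TPS distributions with constant total $n$ and common margins of order $n$ whose correlation matrices form a smooth manifold of dimension $J/2^n$.*

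The counts in Theorem 5(b) and Proposition 7(a) are both $J^Je^{O(J)}$. By Proposition 7(b), Theorem 5(b) fails for margins of order $k$ when $k\ge2$. Likewise, Theorem 5(a) fails for margins of order $n$ whenever $2\le n<k-\log_2k$. For powers of two, the order $2k+2$ is therefore optimal up to a factor $2+o(1)$.

## Discussion and perspectives

The variety of correlations exhibited in [13] is obtained almost entirely by changing the margins. Under our moment conditions, searching over all trees and all totals produces no second correlation matrix when the means are generic, and at most a $\lfloor\log_2J\rfloor$-dimensional family otherwise. This does not imply that the model fits a given dataset poorly. It does mean that its fitted correlations are tied to its fitted margins, and should be compared with the empirical correlations before being interpreted. The collinearity in Proposition 1 provides a simple check at each node.

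Several questions remain open. We do not know whether the number $2J$ in Theorem 2 can be replaced by a constant. Corollary 4 is proved by compactness and gives no rate of convergence. For zero-inflated splits, Proposition 1 determines the covariance matrix on a known binary tree without ties between siblings, but our argument does not compare different trees.

## Appendix - Proofs

### Proof of Proposition 1

Put $\kappa_A=\mathrm{Cov}(N_C,N_{C'})/(m_Cm_{C'})$. Given $(N_C,N_{C'})$, the variables $Y_i$ and $Y_j$ are independent, with means $(m_i/m_C)N_C$ and $(m_j/m_{C'})N_{C'}$. This gives the covariance formula.

Conditioning on $N_A$ gives $\mathrm{Cov}(N_C,N_A)=m_Cd_A$. Writing $N_A=N_C+N_{C'}$ gives $\mathrm{Cov}(N_C,N_A)=m_Cd_C+\kappa_Am_Cm_{C'}$. Hence
$$d_A=d_C+\kappa_A(m_A-m_C),$$
and the same holds for $C'$. If $m_C\ne m_{C'}$, the two children determine $\kappa_A$ and $d_A$. The last assertion follows by going from the leaves to the root. $\square$

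### Proof of Theorem 2

Steps 1 to 4 prove that $(\mathfrak T,\mathbf t)=(\mathfrak T',\mathbf t')$, by induction on $J$.

**Step 1: common nodes.** Suppose that the trees share an internal node $A\ne\Omega$, which is impossible if $J=2$. The vectors $(Y_j)_{j\in A}$ and $(Y'_j)_{j\in A}$ satisfy the hypotheses in dimension $|A|<J$. By induction, the subtrees rooted at $A$ and their parameters coincide. By (2), $N_A$ and $N'_A$ then have the same factorial moments up to order $2J$.

Now replace the coordinates in $A$ by their sum, so that $A$ becomes a leaf. The new representations are reduced. The new mean vector is generic, since its subset sums are among the old ones. A second use of the induction hypothesis concludes this case.

We may therefore assume that $\Omega$ is the only common internal node. It suffices to prove that **all the parameters $t$ of both trees are equal**. Indeed, since the trees are reduced, each then has the root as its only internal node.

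**Step 2: gluing the trees.** Define a multigraph $H$ whose vertices are the internal nodes of both trees, the two roots being distinct vertices. It has two kinds of edges:

- each internal node $A\ne\Omega$ is joined to its parent by an edge labelled $A$;
- for each $j$, the two parents of $\{j\}$ are joined by an edge labelled $\{j\}$.

The labels are distinct subsets of $\Omega$, and we identify each edge $e$ with its label. The quantities $m_e$ and $R_e(r)$, for $r\le2J-1$, are then unambiguous. We write $t_v$ for the parameter at a vertex $v$.

The graph $H$ is connected. Every edge $e$ lies on a cycle: choose $i\in e$ and $j\notin e$, and combine the paths from $i$ to $j$ in the two trees. Consequently, at least two edges leave any nonempty proper set of vertices.

We claim that *at least three edges leave any nonempty set $U$ of vertices containing neither root.* Choose $A\in U$ of largest cardinality, say in $\mathfrak T$. The edge from $A$ to its parent leaves $U$. Suppose that only one other edge $f$ leaves $U$.

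For $j\in A$, let $P_j$ be the path that starts at $A$, descends $\mathfrak T$, crosses the edge $\{j\}$, and climbs to the root of $\mathfrak T'$. Every $P_j$ must contain $f$. If $j$ and $j'$ lie in different children of $A$, then $P_j$ and $P_{j'}$ can share only edges between internal nodes of $\mathfrak T'$. So $f$ is labelled by an internal node $B\neq\Omega$ of $\mathfrak T'$, and $B$ contains every $j\in A$. The inclusion $A\subset B$ is strict, because the trees share no internal node other than $\Omega$. The path $P_j$ reaches $B$ before crossing $f$, so $B\in U$. This contradicts the choice of $A$ and proves the claim.

**Step 3: an identity on each cycle.** Take a cycle $e_1,v_1,e_2,v_2,\dots,e_n,v_n$ of $H$, with indices modulo $n$. Each tree has at most $J-1$ internal nodes, so $n\le2J-2$. Let $F=\{i:t_{v_i}\ne\infty\}$.

For $1\le r\le2J-1$, equation (2) gives
$$\frac{R_{e_{i+1}}(r)}{R_{e_i}(r)}=\frac{m_{e_{i+1}}+rt_{v_i}}{m_{e_i}+rt_{v_i}}\qquad(i\in F),$$
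and this ratio equals $1$ for $i\notin F$. Multiplying around the cycle yields
$$\prod_{i\in F}(m_{e_{i+1}}+rt_{v_i})=\prod_{i\in F}(m_{e_i}+rt_{v_i}).\tag{4}$$
Both sides have degree at most $2J-2$ in $r$ and agree at $2J-1$ points. Thus (4) is a polynomial identity.

By genericity, $\prod_{i\in S}m_{e_{i+1}}/m_{e_i}=1$ only if $S$ is empty or contains all the indices. Indeed, the exponent of $m_{e_i}$ in this product is $\mathbf 1_S(i-1)-\mathbf 1_S(i)$. Comparing constant terms in (4), we can apply this remark to $S=F$. If $F$ contains all the indices, comparing leading coefficients lets us apply it to $S=\{i:t_{v_i}=0\}$.

On each cycle, the parameters are therefore all infinite, all zero, or all finite and nonzero. Since $H$ is connected and every edge lies on a cycle, the same alternative holds throughout $H$. In the first two cases we are done. In the third, put $\lambda_v=1/t_v$. Then (4) becomes
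$$\prod_{i=1}^n(r+\lambda_{v_{i-1}}m_{e_i})=\prod_{i=1}^n(r+\lambda_{v_i}m_{e_i}).\tag{5}$$

**Step 4: counting cancellations.** Suppose that $\lambda$ takes $q\ge2$ distinct values. Call an edge of $H$ *active* if its ends have different values, and let $b$ be the number of active edges. At most two level sets of $\lambda$ contain a root. Applying Step 2 to all the level sets gives
$$2b\ge3q-2.\tag{6}$$

Define a bipartite graph $\Gamma$ as follows. Its left vertices are the $q$ values of $\lambda$. Its right vertices are the distinct numbers $\lambda_vm_e$, where $e$ is active and $v$ is an end of $e$. For each such pair $(v,e)$, join the left vertex $\lambda_v$ to the right vertex $\lambda_vm_e$ by an edge marked $e$.

The graph $\Gamma$ has $2b$ edges. Each mark occurs on exactly two of them, which we call *twins*. Twins have no common vertex, because their mark is active. Since the numbers $m_e$ are distinct, $\Gamma$ has no parallel edges. We establish four further properties.

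*(i) $\Gamma$ has at most $b$ right vertices.* Given a pair $(v,e)$, choose a cycle of $H$ through $e$, oriented so that $v=v_{i-1}$ and $e=e_i$. Inactive edges contribute the same factors to both sides of (5). After cancelling them, we find $\lambda_{v_{i-1}}m_{e_i}=\lambda_{v_l}m_{e_l}$ for some active $e_l$. Here $l\ne i$, because $e_i$ is active. Thus every right vertex has degree at least two.

*(ii) If a cycle of $\Gamma$ contains an edge, it also contains its twin and crosses it in the opposite direction.* Crossing an edge marked $e$ from left to right multiplies the current number by $m_e$. Crossing it from right to left divides by $m_e$. A cycle therefore gives a relation $\prod_em_e^{z_e}=1$, with $|z_e|\le2$ and $\sum_ez_e=0$. By genericity, every $z_e$ is zero.

*(iii) Every cycle of $\Gamma$ has length at least six.* In a cycle of length four, any two edges crossed in opposite directions share a vertex. Twins do not, so (ii) excludes such cycles.

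*(iv) Distinct cycles of $\Gamma$ share no edge.* Otherwise, their union would contain three internally disjoint paths $Q_1,Q_2,Q_3$ between two distinct vertices $x$ and $y$. Apply (ii) to $Q_1\cup Q_2$ and to $Q_1\cup Q_3$. The twin of each edge of $Q_1$ must lie in $Q_1$ and be crossed in the opposite direction. So $Q_1$ has even length, and travelling along it multiplies the current number by $1$. Then $x$ and $y$ are the same number on the same side of $\Gamma$, a contradiction.

By (iii) and (iv), $\Gamma$ has at most $2b/6$ cycles. Deleting one edge from each leaves a forest, which by (i) has at most $q+b$ vertices. Hence
$$2b-\frac b3\le q+b-1,\qquad\text{that is,}\qquad 2b\le3q-3.$$
This contradicts (6). Therefore $q=1$, and the induction is complete.

**Step 5: the covariance matrix and the joint law.** By (2), the values $R_A(1)$ now agree at every node. The covariance matrices are equal by (3).

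Assume the additional hypotheses, so that every $t_A$ lies in $[0,\infty]$. It remains to show that the totals have the same law. Put
$$g_A(u)=\mathrm E[(1-u)^{N_A}]-\mathrm E[(1-u)^{N'_A}],\qquad 0\le u\le1.$$
This function is continuous, is analytic on $(0,1)$, and vanishes at $0$. It is identically zero when $A$ is a leaf.

For $C\in\mathfrak C_A$, we have $g_C(u)=\mathrm E[g_A(uB)]$. The variable $B$ has mean $m_C/m_A$, and is constant, beta or Bernoulli according as $t_A$ is zero, finite and positive, or infinite. We show that $g_C=0$ implies $g_A=0$.

For constant $B$ this follows by analyticity, and for Bernoulli $B$ it is immediate. For $B\sim\mathrm{Beta}(a,a')$, we use the standard inversion of beta scaling by fractional integration (compare [6]). The equation $g_C=0$ says that
$$\int_0^ug_A(v)\,v^{a-1}(u-v)^{a'-1}\,dv=0,\qquad0<u\le1.$$
Choose an integer $s>a'$ and convolve with $u^{s-a'-1}$. By Fubini's theorem and the beta integral,
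$$\int_0^ug_A(v)\,v^{a-1}(u-v)^{s-1}\,dv=0.$$
Differentiating $s$ times gives $g_A=0$. Going from a leaf to the root, we obtain $g_\Omega=0$. $\square$

### Proof of Corollary 3

We use three classical representations (see [11]). Independent Poisson variables arise from a multinomial split of a Poisson total. Independent $\mathcal{NB}(\alpha_j,p)$ variables arise from a $\mathcal{DM}(\alpha_1,\dots,\alpha_J)$ split of $\mathcal{NB}(\sum_j\alpha_j,p)$. A multinomial split of a negative binomial total of shape $\alpha$ is negative multinomial, with negative binomial margins of shape $\alpha$ and any prescribed means.

In each case, Theorem 2 shows that no other TPS distribution has these margins. The covariance follows from (3), with $t_\Omega=0$ and $R_\Omega(1)=m_\Omega(1+1/\alpha)$. $\square$

### Proof of Corollary 4

The sequence $\mathbf Y^{(n)}$ is tight because its margins are. From any subsequence we can extract a further one along which:

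- $\mathbf Y^{(n)}$ converges in distribution to some $\mathbf Z$ with the margins of $\mathbf Y$;
- the tree and the types $c_A$ are constant;
- each $\pi_C=\theta_C/|\boldsymbol\theta_A|$ converges in $[0,1]$, and each $\tau_A=c_A/|\boldsymbol\theta_A|$ converges in $[-1/2,\infty]$.

Every split satisfies $\mathbb P(N_C>0\mid N_A=s)\le s\pi_C$. If $\pi_C\to0$, tightness would give $Z_j=0$ almost surely for $j\in C$, which is false. So the limits of the $\pi_C$ are positive.

If $\tau_A$ has a negative limit, the integer parameters of the split are eventually constant, and the constraint $N_A\le|\boldsymbol\theta_A|$ passes to the limit. If the limit lies in $[0,\infty)$, the split probabilities
$$\frac{s!}{(1)_{(s,\tau_A)}}\prod_{C\in\mathfrak C_A}\frac{(\pi_C)_{(s_C,\tau_A)}}{s_C!}$$
converge, for each $s$, to those of a multinomial or Dirichlet-multinomial split. If $\tau_A\to\infty$, the probability that all $s\ge1$ units go to $C$ is
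$$\pi_C\prod_{i=1}^{s-1}\frac{\pi_C+i\tau_A}{1+i\tau_A}.$$
This has the same limit as $\pi_C$, so the limiting split has $t_A=\infty$.

Thus $\mathbf Z$ has an extended TPS distribution, and by Theorem 2 it has the law of $\mathbf Y$. It follows that the whole sequence converges in distribution to $\mathbf Y$. On $\mathbb N^J$, this is equivalent to convergence in total variation. $\square$

The proof of Theorem 5 rests on a lemma about a single path.

**Lemma 8.** *Fix $\pi_1,\dots,\pi_h\in(0,1)$, where $h\ge1$. For real numbers $\tau_i$ with $1+(2h+1)\tau_i>0$, let*
$$\varphi(r)=\prod_{i=1}^h\frac{\pi_i+r\tau_i}{1+r\tau_i}.$$

*(a) Given the values of $\varphi$ at $r=0,\dots,2h+1$, there are at most $3^h$ possible values of $\tau_1$.*

*(b) Given the values of $(1+\sigma r)\varphi(r)$ at these points, there are at most $3^{h+1}$ possible values of $\sigma\in\mathbb R$.*

*Proof.* In both cases the data determine the rational function. Indeed, cross-multiplying two candidates gives a polynomial of degree at most $2h+1$ with $2h+2$ zeros.

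Put $s_i=1/\tau_i$ whenever $\tau_i\ne0$. Up to a nonzero constant, $\varphi$ is the product of $(r+\pi_is_i)/(r+s_i)$ over these indices.

Suppose that $\tau_1\ne0$. Either $-\pi_1s_1$ is a zero of $\varphi$, or $\pi_1s_1=s_i$ for some $i$. In the second case, repeat the argument with $i$. The value of $|s_i|$ strictly decreases at each step, so no index is repeated and the process ends at a zero. Thus
$$-s_1\prod_{i\in S}\pi_i$$
is a zero of $\varphi$ for some set $S$ containing $1$. There are at most $h$ zeros and $2^{h-1}$ such sets. Including the value $\tau_1=0$, this leaves at most $1+h2^{h-1}\le3^h$ possibilities.

For (b), suppose that $\sigma\ne0$ and start the same process from the factor $r+1/\sigma$. It shows that $-\sigma^{-1}\prod_{i\in S}\pi_i$ is a zero of $(1+\sigma r)\varphi(r)$ for some possibly empty set $S$. Including $\sigma=0$, this leaves at most $1+(h+1)2^h\le3^{h+1}$ possibilities. $\square$

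### Proof of Theorem 5

Let $M=2k+2$. There are $(2J-3)!!$ binary partition trees, and we fix one of them. Let $h_A$ be the distance from $A$ to the nearest leaf below it. Then $2^{h_A}\le|A|$, so $h_A\le k$. Moreover,
$$\sum_Ah_A\le2J-2-h_\Omega.\tag{7}$$
This is clear for a single leaf. If the children of the root have values $h'\le h''$, then $h_\Omega=h'+1$. By induction, the sum is at most
$$(2J-4-h'-h'')+(h'+1)\le2J-2-h_\Omega,$$
which proves (7).

Consider pairs $(\mathbf t,\rho)\in\mathbb R^{J-1}\times(0,\infty)^{M-1}$ with $m_C+(M-1)t_A>0$ whenever $C\in\mathfrak C_A$. For such a pair, set $R_\Omega(0)=m_\Omega$ and $R_\Omega(r)=\rho(r)$ for $1\le r\le M-1$, and define all the other $R_A$ by (2). Let $\mathcal Z$ be the set of pairs for which the values at the leaves are those of the given margins. The set $\mathcal Z$ is semialgebraic. It contains the pair associated with every TPS distribution on this tree that has the given margins.

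*Counting for fixed $\rho$.* Choose the parameters from the root downwards. Once those of the strict ancestors of $A$ are chosen, $R_A$ is known. Let $\{j\}$ be a nearest leaf below $A$. By (2), the known ratio $R_{\{j\}}/R_A$ has the form in Lemma 8, with $h=h_A$ and $\tau_1=t_A/m_A$. So $t_A$ has at most $3^{h_A}$ possible values. By (7),
$$\#\{\mathbf t:(\mathbf t,\rho)\in\mathcal Z\}\le3^{2J-2-h_\Omega}.\tag{8}$$

*Part (a).* We use two standard facts [14, Chapter 4, §1]. A semialgebraic map cannot increase dimension. If its fibres are finite, its domain and its image have the same dimension.

Project $\mathcal Z$ onto the $h_\Omega\le k$ parameters along a shortest path from the root to a leaf. These parameters determine $\rho$ by (2), so the fibres are finite by (8). Hence $\dim\mathcal Z\le k$. The variances are fixed and positive, so (3) expresses the correlation matrix as a rational function on $\mathcal Z$. Its image has dimension at most $k$. Taking the union over the finitely many trees proves (a).

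*Part (b).* A prescribed total fixes $\rho$, and the joint law is then determined by the tree and $\mathbf t$. The first assertion follows from (8).

For the four families in the second assertion, $R_\Omega(r)=m_\Omega(1+\sigma r)$. Here $\sigma=1/\alpha$ for a negative binomial total, $\sigma=0$ for a Poisson total, and $\sigma=-1/n$ for a binomial total with $n$ trials or the constant $n$. The pair $(m_\Omega,\sigma)$ determines the law of the total.

Lemma 8(b), applied to a shortest path from the root, leaves at most $3^{h_\Omega+1}$ values of $\sigma$. Together with (8), this gives at most $3^{2J-1}<9^J$ distributions for each tree. $\square$

### Proof of Proposition 6

We begin with a formula that will also be used for Proposition 7. Consider a complete binary tree, or subtree, in which every node at height $l$ above the leaves has the split $\mathcal{DM}(a_l,a_l)$. Let $\nu_l$ be the common value of $R_A(1)/m_A$ at height $l$. Since $t_A=m_A/(2a_l)$, equation (2) gives
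$$\nu_l=\nu_{l-1}\,\frac{2a_l+1}{2a_l+2}.$$
By (3), two leaves whose smallest common ancestor has height $l$ satisfy $\mathrm{Cov}(Y_i,Y_j)=\kappa_lm_im_j$, where
$$1+\kappa_l=\nu_0\,\frac{a_l}{a_l+1}\prod_{s<l}\frac{2a_s+1}{2a_s+2}.\tag{9}$$
For fixed $\nu_0>0$, the map $(a_l)\mapsto(\kappa_l)$ is triangular, with $\partial\kappa_l/\partial a_l>0$. It is therefore a diffeomorphism onto its image.

Now let $J=2^k$, and choose $\mathbf a$ in the nonempty open set
$$\alpha<a_1,\qquad 2a_{l-1}<a_l\quad(2\le l\le k).$$
Put $b_0=\alpha$ and $b_l=2a_l$. Take independent variables $G\sim\mathrm{Gamma}(b_k)$, with unit scale, and $W_l\sim\mathrm{Beta}(b_{l-1},a_l-b_{l-1})$ for $1\le l\le k$. Let the total be mixed Poisson with random mean
$$\Lambda=\frac p{1-p}\,G\,W_1\cdots W_k,$$
and split it along the complete binary tree described above.

Each $Y_j$ is then mixed Poisson with mean $\Lambda B_1\cdots B_k$, where the $B_l\sim\mathrm{Beta}(a_l,a_l)$ are independent of each other and of $\Lambda$. Recall that the product of independent $\mathrm{Beta}(x,y)$ and $\mathrm{Gamma}(x+y)$ variables is $\mathrm{Gamma}(x)$. Multiplication by $B_l$ thus turns $\mathrm{Gamma}(b_l)$ into $\mathrm{Gamma}(a_l)$, and multiplication by $W_l$ turns this into $\mathrm{Gamma}(b_{l-1})$. Applying these steps for $l=k,\dots,1$ gives
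$$G\prod_{l=1}^kW_lB_l\sim\mathrm{Gamma}(\alpha).$$
Hence $Y_j\sim\mathcal{NB}(\alpha,p)$ for every $j$ and every admissible $\mathbf a$. By (9), with $\nu_0=1+1/\alpha$, the correlation matrices form a smooth manifold of dimension $k$.

If $2^k<J<2^{k+1}$, divide one leaf into $J-2^k+1$ leaves by a fixed multinomial split. The new margins are negative binomial of shape $\alpha$ and do not depend on $\mathbf a$. Each $\kappa_l$ is still equal to $\mathrm{Cov}(Y_i,Y_j)/(m_im_j)$ for some pair of leaves, so the dimension remains $k$. $\square$

### Proof of Proposition 7

(a) Use the split $\mathcal{DM}(1,1)$ at every node of a complete binary tree. All the margins are equal and do not depend on the labelling of the leaves. By (9), $\kappa_l$ is strictly decreasing in $l$, so the covariance matrix determines the partition tree. The complete binary tree has $2^{J-1}$ automorphisms, so its labellings give $J!/2^{J-1}$ distinct partition trees.

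(b) Take a complete binary tree of height $k$ and the constant total $n$. At heights greater than $n$, use multinomial splits with equal probabilities. In each of the $J/2^n$ subtrees of height $n$, use $\mathcal{DM}(a_l,a_l)$ at height $l$, where $\mathbf a\in(0,\infty)^n$ may depend on the subtree.

The margins have support $\{0,\dots,n\}$. They therefore have order $n$ and are determined by their first $n$ factorial moments. By (2), the margins in a subtree depend on its vector $\mathbf a$ only through
$$\Phi(\mathbf a)=\left(\prod_{l=1}^n\frac{a_l+r}{2a_l+r}\right)_{1\le r\le n-1}\in\mathbb R^{n-1}.$$

Near a point where the differential of $\Phi$ has maximal rank, that rank is constant and at most $n-1$. By the constant rank theorem, $\Phi$ is constant on some smooth embedded arc. Let the vectors $\mathbf a$ of the $J/2^n$ subtrees move independently along this arc. The margins do not change, and $\nu_0$ is fixed and positive because $n\ge2$. By (9), the covariances within each subtree determine its vector $\mathbf a$ smoothly. The correlation matrices thus form a smooth manifold of dimension $J/2^n$. $\square$
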